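\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\title{Learning mixtures of structured distributions by sorting once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each of $k$ distributions over $[n]=\{1,\dots,n\}$ is close to a
histogram with $t$ bins. Chan, Diakonikolas, Servedio and Sun proved that any
mixture of them can be learned to accuracy $\eps$ from $O(kt/\eps^3)$ samples in
nearly linear time. We give a short proof of this theorem, including its
dependence on the confidence and its bound on bit operations. The algorithm
sorts one sample, cuts it into equal groups, and gives every group the same
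mass. The analysis uses the symmetry of the gaps between uniform random points,
the binomial tail bound, and no uniform convergence theory. Changing one
inequality also gives the applications to log-concave, monotone hazard rate and
multimodal mixtures, without first approximating these classes by histograms.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation.}
In density estimation we see independent draws from an unknown distribution $p$
over $[n]$ and must produce a distribution close to $p$ in total variation
distance. In general this takes a number of draws proportional to $n$. Chan,
Diakonikolas, Servedio and Sun~\cite{CDSS13} showed that the dependence on $n$
disappears for mixtures of distributions that are close to histograms with few
bins, even when the bins are unknown.

Their algorithm has two stages. One sample is used to build a partition into
light intervals, and another is used to estimate the masses of those intervals.
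Their analysis compares three partitions through a lemma on refinements. It
controls both samples by the sharp form of the VC inequality, which is proved by
chaining, together with the bounded differences inequality.

Our starting point is that the masses need not be estimated. If the line is cut
at evenly spaced order statistics of a continuous distribution, then the joint
law of the masses of the pieces does not depend on the distribution, and it is
symmetric in the pieces. So the mass of any fixed selection of pieces has the
law of a single uniform order statistic, whose tail is a binomial tail. A few
random bits appended to each sample carry this over to $[n]$.

\subsection{The general theorem.}
A \emph{$k$-mixture} is a convex combination of $k$ distributions. As
in~\cite{CDSS13}, a distribution is \emph{$(\eps,t)$-flat} if, for some partition
of $[n]$ into $t$ intervals, averaging it over each interval moves it by at most
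$\eps$ in total variation distance. We prove Theorem~1.1 of~\cite{CDSS13}, with
the precise guarantees of its formal version, Corollary~3.1 there.

\begin{theorem}\label{thm:main}
There is an algorithm that, given $n,k,t$, parameters $\eps,\delta\in(0,1)$, and
sample access to a $k$-mixture $p$ of $(\eps/8,t)$-flat distributions over $[n]$,
draws
\[
m=O\bigl(kt/\eps^3+\log(1/\delta)/\eps^2\bigr)
\]
samples, performs $\tilde O(m\log n)$ bit operations, and outputs a distribution
$h$ such that $\dtv(p,h)\le\eps$ with probability at least $1-\delta$. The output
is a histogram with $O(kt/\eps)$ bins.
\end{theorem}

\subsection{Applications of the argument.}
The applications in~\cite{CDSS13} each need a theorem on approximation by
histograms. With the present argument it is enough to discard a small amount of
mass from each component.

\begin{theorem}\label{thm:apps}
The same algorithm learns a $k$-mixture over $[n]$ to accuracy $\eps$, with
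probability at least $1-\delta$, from $m=O(kW/\eps^3+\log(1/\delta)/\eps^2)$
samples and in $\tilde O(m\log n)$ bit operations, where
\begin{itemize}
\item $W=\log(2/\eps)$ if the components are log-concave;
\item $W=\log(n/\eps)$ if they have monotone hazard rate (MHR);
\item $W=t\log(n/\eps)$ if they are $t$-modal.
\end{itemize}
\end{theorem}

These bounds imply those of~\cite{CDSS13} for the three classes, where mixtures
cost $\eps^{-4}$. The improved rates are not new: they also follow
from~\cite{ADLS17} and the structural results in~\cite{CDSS13}.

\subsection{Related work.}
\noindent\textbf{Other proofs.}
Later algorithms reduce the sample size to $\tilde O(kt/\eps^2)$
\cite{CDSS14a,CDSS14b} and then to the optimal $O(kt/\eps^2)$ \cite{ADLS17}. They
search for a good partition by linear and dynamic programming or by repeated
merging. We do not recover their rate. Their analyses are longer than the
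original one, which is the shortest earlier proof of Theorem~\ref{thm:main} that
we know. From the original we keep two observations: a mixture of histograms is
a histogram, and few intervals of a partition can contain one of its jumps. We
do without the greedy construction of the partition, the estimation stage, the
refinement lemma, and the VC and bounded differences inequalities.

\smallskip
\noindent\textbf{Equal-mass histograms.}
The estimator is classical. Intervals between order statistics are the
\emph{statistically equivalent blocks} of Wilks~\cite{Wil41} and
Tukey~\cite{Tuk47}, to whom the distribution-free law and its symmetry are due.
Consistency of the resulting density estimates is treated in~\cite{Ges70,LN96}.
The closest recent work is that of Hao, Jain, Orlitsky and
Ravindrakumar~\cite{HJOR20}, who also use these blocks in place of VC theory.
They bound the mass of every sample interval separately, which costs a
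logarithmic factor, and then run a divide-and-conquer merging procedure. Gupta
and Ramdas~\cite{GR21} use order statistics and random tie-breaking to avoid
sample splitting in calibration.

\smallskip
\noindent\textbf{Other ingredients.}
The union bound over subsets in Lemma~\ref{lem:mass} is borrowed from the
standard analysis of the empirical distribution on a finite set;
see~\cite{Can20}. Measuring the variation of a distribution multiplicatively, as
we do in Section~\ref{sec:apps}, follows the MHR decomposition
of~\cite{CDSS13}, and our truncation for that class is a variant of theirs.

\smallskip
\noindent\textbf{Paper structure.}
Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:main} proves
Theorem~\ref{thm:main}. Section~\ref{sec:apps} proves Theorem~\ref{thm:apps} and
is not needed for the main result.

\section{Preliminaries and notation}\label{sec:prelims}

We assume $n\ge2$, and write $f(S)=\sum_{x\in S}f(x)$ and $z_+=\max(z,0)$. An
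\emph{$s$-histogram} is a nonnegative function on $[n]$ that changes value
between consecutive points at most $s-1$ times. For distributions $p$ and $h$,
\[
\dtv(p,h)=\tfrac12\|p-h\|_1=1-\sum_x\min\bigl(p(x),h(x)\bigr).
\]

\subsection{Basic tools.}
The only result we quote is the binomial tail bound~\cite{Hoe63}: for
$\theta\in[0,1]$ and $\gamma>0$,
\begin{equation}\label{eq:tail}
\Pr[\mathrm{Bin}(m,\theta)\ge(\theta+\gamma)m]\le e^{-2m\gamma^2}.
\end{equation}
Let $U_{(1)}\le\dots\le U_{(m)}$ be $m$ independent uniform points of $(0,1)$ in
sorted order, and put $U_{(0)}=0$. Their \emph{gaps} are $U_{(i)}-U_{(i-1)}$ for
$i\in[m]$.

\begin{fact}\label{fact:gaps}
For any fixed set of $\ell$ indices and any $\gamma>0$, the corresponding gaps
sum to less than $\ell/m-\gamma$ with probability at most $e^{-2m\gamma^2}$.
\end{fact}

\begin{proof}
The sorted vector is uniform on $\{0\le u_1\le\dots\le u_m\le1\}$. Taking
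differences is an invertible linear map, so the vector of gaps is uniform on
$\{z\ge0:\sum_i z_i\le1\}$. This set is symmetric in its coordinates, so our sum
has the same law as the sum of the first $\ell$ gaps, which is $U_{(\ell)}$. We may
assume that $\theta=\ell/m-\gamma$ is positive. The event $U_{(\ell)}<\theta$ says
that at least $\ell=(\theta+\gamma)m$ points fall below $\theta$, and
\eqref{eq:tail} applies.
\end{proof}

\section{Learning mixtures of flat distributions}\label{sec:main}

The algorithm has two parameters: the number $r$ of blocks, which is a power of
two, and the number $b$ of samples per block. To deal with heavy points, it
splits each $x\in[n]$ into the \emph{cell}
$C_x=\{(x-1)r^2+1,\dots,xr^2\}$.

\begin{framed}
\noindent Algorithm \textsc{Equal-Mass}$(p,r,b)$:

\noindent\textbf{Input:} sample access to a distribution $p$ over $[n]$;
parameters $r$ and $b$
\begin{enumerate}
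\item Draw $m=rb$ samples, and replace each sample $x$ by an independent uniform
point of $C_x$.
\item Sort the results. Put $y_0=0$. For $j\in[r]$, let $y_j$ be the $(jb)$-th
smallest result and let $B_j=\{y_{j-1}+1,\dots,y_j\}$.
\item Form a distribution $h'$ by spreading mass $1/r$ evenly over each block
$B_j$. (If $B_j$ is empty, add its mass to the point $y_j$.) Return
$h(x)=h'(C_x)$.
\end{enumerate}
\end{framed}

Let $p'$ be the distribution over $[nr^2]$ that spreads each $p(x)$ evenly over
$C_x$. Step~1 produces independent draws from $p'$, and no point has $p'$-mass
above $1/r^2$. The analysis involves one random quantity, the total amount by
which the blocks fall short of their assigned mass:
\[
\Delta=\sum_{j=1}^r\bigl(1/r-p'(B_j)\bigr)_+
      =1-\sum_{j=1}^r\min\bigl(p'(B_j),1/r\bigr).
\]

\subsection{First step: the shortfall is small.}

\begin{lemma}\label{lem:mass}
For every $p$ and every $\gamma>0$, we have $\Delta\le\gamma+1/r$ with
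probability at least $1-2^re^{-2m\gamma^2}$.
\end{lemma}

\begin{proof}
Let $P$ be the cumulative distribution function of $p'$. Generate each draw from
a uniform $U\in(0,1)$ as the least $y$ with $P(y)\ge U$. This map is monotone and
the jumps of $P$ are at most $1/r^2$, so $U_{(jb)}\le P(y_j)\le U_{(jb)}+1/r^2$ for
$0\le j\le r$. Hence
\[
p'(B_j)\ge D_j-1/r^2,\qquad\text{where } D_j=U_{(jb)}-U_{((j-1)b)}.
\]
For a fixed $S\subseteq[r]$, the sum $\sum_{j\in S}D_j$ consists of $b|S|$ fixed
gaps. By Fact~\ref{fact:gaps} and a union bound, with the stated probability
$\sum_{j\in S}(1/r-D_j)\le\gamma$ holds for all $2^r$ sets $S$ at once. Taking
$S=\{j:p'(B_j)<1/r\}$ gives $\Delta\le\gamma+|S|/r^2\le\gamma+1/r$.
\end{proof}

\subsection{Second step: the shortfall controls the error.}

\begin{lemma}\label{lem:overlap}
In every run of the algorithm, and for every $s$-histogram $q$,
\[
\dtv(p,h)\le\|p-q\|_1+(s-1)/r+\Delta .
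\]
\end{lemma}

\begin{proof}
Spread $q$ over the cells as we did $p$. The result $q'$ is an $s$-histogram with
$\|p'-q'\|_1=\|p-q\|_1$. If $q'$ is constant on $B_j$, then
\begin{equation}\label{eq:block}
\sum_{y\in B_j}\min\bigl(q'(y),h'(y)\bigr)\ge\min\bigl(q'(B_j),1/r\bigr),
\end{equation}
because $h'\ge1/(r|B_j|)$ on $B_j$. (For an empty block both sides are zero.) At
most $s-1$ blocks contain a jump of $q'$, and for them \eqref{eq:block} fails by
at most $1/r$. Therefore
\begin{equation}\label{eq:sum}
\sum_y\min\bigl(q'(y),h'(y)\bigr)\ge
\sum_j\min\bigl(q'(B_j),1/r\bigr)-(s-1)/r .
\end{equation}
Replace $q'$ by $p'$ on both sides. The left side falls by at most
$\sum_y(q'(y)-p'(y))_+$, and the right side rises by at most
$\sum_y(p'(y)-q'(y))_+$. These two amounts add up to $\|p-q\|_1$, so
\[
1-\dtv(p',h')\ge1-\Delta-(s-1)/r-\|p-q\|_1 .
\]
Finally, $\dtv(p,h)\le\dtv(p',h')$ by the triangle inequality in each cell.
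\end{proof}

\subsection{Main result: learning a mixture.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $p=\sum_{i=1}^k\mu_ip_i$. Flatness gives $t$-histograms $q_i$ with
$\|p_i-q_i\|_1\le\eps/4$. Then $q=\sum_i\mu_iq_i$ satisfies $\|p-q\|_1\le\eps/4$.
It jumps only where some $q_i$ does, so it is a $kt$-histogram.

Run \textsc{Equal-Mass} with the least power of two $r\ge4kt/\eps$ and the least
$b$ for which
\[
m=rb\ge2\bigl(r+\ln(1/\delta)\bigr)/\eps^2 .
\]
This $m$ has the required order. With $\gamma=\eps/2$, the failure probability in
Lemma~\ref{lem:mass} is at most $2^re^{-r}\delta\le\delta$. Outside that event,
Lemma~\ref{lem:overlap} gives
\[
\dtv(p,h)\le\eps/4+kt/r+\eps/2\le\eps .
\]

It remains to count bins and bit operations. Steps~1 and~2 append $2\log_2r$
random bits to each sample and sort $m$ integers of $O(\log(nr))$ bits. At most
$r$ cells contain one of $y_1,\dots,y_r$, and $h'$ is constant on each run of other
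cells, so $h$ has at most $2r+1$ bins. The cumulative distribution function of
$h'$ is
\[
G(y)=\frac1r\Bigl(j+\frac{y-y_j}{y_{j+1}-y_j}\Bigr)
\quad\text{for }y_j\le y<y_{j+1},\qquad G(y)=1\quad\text{for }y\ge y_r .
\]
So the height $h(x)=G(xr^2)-G((x-1)r^2)$ of each bin is found exactly by two
binary searches and $O(1)$ operations on $O(\log(nr))$-bit integers. Since
$r\le m$, the total cost is $\tilde O(m\log n)$.
\end{proof}

\section{Learning mixtures of log-concave, MHR and $t$-modal distributions}
\label{sec:apps}

A distribution $p$ is \emph{log-concave} if its support is an interval on which
$p(x+1)/p(x)$ is non-increasing. It is \emph{MHR} if $H(x)=p(x)/T(x)$ is
non-decreasing, where $T(x)=\sum_{y\ge x}p(y)$ and $H(x)=\infty$ when $T(x)=0$. It
is \emph{$t$-modal} if $[n]$ splits into $t$ intervals on each of which $p$ is
first non-decreasing and then non-increasing.

\subsection{Counting small jumps fractionally.}
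For a nonnegative function $q$ on $[n]$, put
\[
V(q)=\sum_{x<n}\frac{|q(x+1)-q(x)|}{\max\bigl(q(x),q(x+1)\bigr)},
\qquad\text{with }0/0=0 .
\]
Multiplying $q$ by a positive constant leaves $V(q)$ unchanged. Also
$V(q_1+q_2)\le V(q_1)+V(q_2)$: split each numerator by the triangle inequality,
and note that the denominator for $q_1+q_2$ is at least that for either summand.

\begin{lemma}\label{lem:V}
Lemma~\ref{lem:overlap} holds for every nonnegative $q$, with $V(q)$ in place of
$s-1$.
\end{lemma}

\begin{proof}
Let $v_j$ be the contribution to $V(q')=V(q)$ of the consecutive pairs inside
$B_j$. We claim that \eqref{eq:block} fails by at most $v_j/r$. This is clear if
$B_j$ is empty or $v_j\ge1$. Otherwise let $M$ be the maximum of $q'$ on $B_j$. The
jumps of $q'$ inside $B_j$ have total size at most $v_jM$, so on $B_j$ we have
$q'\ge(1-v_j)M\ge(1-v_j)q'(B_j)/|B_j|$. The left side of \eqref{eq:block} is thus
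at least $1-v_j$ times the right side, which proves the claim. Summing over $j$
gives \eqref{eq:sum} with $V(q)$ in place of $s-1$, and the rest of the proof is
unchanged.
\end{proof}

\subsection{The three classes.}

\begin{lemma}\label{lem:classes}
Let $0<\alpha<1$. For each $p$ in one of the three classes there is a nonnegative
$q$ with $\|p-q\|_1\le2\alpha$ and
\[
V(q)\le
\begin{cases}
2+2\ln(1/\alpha)&\text{if $p$ is log-concave,}\\
2+2\ln(n/\alpha)&\text{if $p$ is MHR,}\\
t\,\bigl(2+2\ln(n/\alpha)\bigr)&\text{if $p$ is $t$-modal.}
\end{cases}
\]
\end{lemma}

\begin{proof}
In each case $q$ keeps some values of $p$ and sets the others to zero. Since
$1-1/z\le\ln z$ for $z\ge1$, a function $q$ whose support is an interval satisfies
$V(q)\le2+\sum|\ln q(x+1)-\ln q(x)|$, the sum being over consecutive pairs in the
support.

\emph{Log-concave.} Let $c$ be a mode, and keep the interval where
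$p\ge\alpha p(c)$. There $\ln p$ rises and then falls, each time by at most
$\ln(1/\alpha)$. Extend $p$ by zeros, and let $d\ge1$ be least with
$p(c+d)<\alpha p(c)$. The ratios $p(x+1)/p(x)$ are non-increasing on the support,
so $p(x+d)\le\alpha p(x)$ for all $x\ge c$. Summing over $x\ge c$ shows that the
mass discarded on the right is at most $\alpha$. The left side is symmetric.

\emph{MHR.} Keep the interval where $H\ge\alpha/n$ and $T\ge\alpha$. The points
with $H<\alpha/n$ carry mass at most $\alpha$, since $p\le H$. Those with
$T<\alpha$ form a final segment of mass at most $\alpha$. On the interval kept,
$\ln p=\ln H+\ln T$ is a sum of two monotone functions with values in
$[\ln(\alpha/n),0]$.

\emph{$t$-modal.} Keep the points where $p\ge\alpha/n$, which discards mass at
most $\alpha$. Each of the $t$ pieces retains an interval on which $\ln p$ rises
and then falls, each time by at most $\ln(n/\alpha)$. Now use the subadditivity
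of $V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:apps}]
Apply Lemma~\ref{lem:classes} to each component with $\alpha=\eps/8$, and let
$w=O(W)$ be the bound it gives. Mixing the resulting functions with the weights
of $p$ yields a $q$ with $\|p-q\|_1\le\eps/4$ and $V(q)\le kw$. Repeat the proof
of Theorem~\ref{thm:main} with $kw+1$ in place of $kt$ and Lemma~\ref{lem:V} in
place of Lemma~\ref{lem:overlap}.
\end{proof}

\section{Conclusions and future work}

The equal-mass histogram attains the guarantees of~\cite{CDSS13} for flat,
log-concave, MHR and multimodal mixtures, and one binomial tail bound accounts
for all of its sampling error. In Theorem~\ref{thm:main} it uses about $kt/\eps$
blocks, which is why its sample size exceeds the optimal one of~\cite{ADLS17} by
a factor $1/\eps$. We leave open whether the optimal sample size, with nearly
linear running time, has an equally short proof.

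\end{document}
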